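\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\ba}{\mathbf a}
\newcommand{\BGZ}{\mathrm{BGZ}}

\title{Fast List Decoding of Deletion Codes at the Levenshtein Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $k\ge2$. A binary code with $n$ message bits that is list decodable from $k$ deletions with list size $t$ needs $k\log n-\log t-O(1)$ redundant bits. Lin proved nonconstructively that this many suffice once $t=\Omega(\log n)$. We construct codes with redundancy at most $k\log n$ and list size $2^{O((\log\log n)^2)}$ that can be encoded and list decoded deterministically in time $n\log^{O(1)}n$, with list entries reported as edits of the received word. For $n^{\eps}\le t\le n^k$ the construction has optimal redundancy up to an additive constant. For every $1\le t\le n^k$ we also give explicit codes with redundancy $k(1+1/t)\log n-\log t+O(\log\log n)$, polynomial-time encoding, and decoding in time $t\,n^{1+o(1)}$. These guarantees hold for all messages and all deletion patterns. As a consequence, we obtain explicit codes for $k$ oblivious deletions whose redundancy has the optimal leading term $k\log n$.
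\end{abstract}

\section{Introduction}
In the $k$-deletion channel, an adversary removes $k$ bits of a binary word and the receiver sees what remains, with no indication of where the bits were removed. A code is \emph{$t$-list decodable} for this channel if every received word is a subsequence of at most $t$ codewords. The case $t=1$ is unique decoding. A code that encodes $n$ message bits into $n+\rho$ bits has \emph{redundancy} $\rho$. Throughout, $k\ge2$ is fixed, $n$ is sufficiently large, logarithms are binary, implied constants may depend on $k$, and $\tO$ hides powers of $\log n$.

For unique decoding, Levenshtein \cite{Lev65} placed the optimal redundancy between $k\log n-O(1)$ and $2k\log n+O(1)$. The upper bound was lowered by $\log\log n$ in \cite{ABGHK}, and recently to $(2k-1)\log n+O(\log\log n)$ by En Gad \cite{EG26}. For list size $t\le n^k$, Levenshtein's packing argument and a theorem of Lin \cite{Lin26} show that the optimal redundancy $\rho$ satisfies
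\begin{equation}\label{eq:known}
k\log n-\log t-O(1)\ \le\ \rho\ \le\ k\Big(1+\frac1t\Big)\log n-\log t-\frac{\log\log n}{t}+O(1).
\end{equation}
We call the left side the \emph{Levenshtein bound}. The two sides agree up to $O(1)$ when $t=\Omega(\log n)$.

Lin's proof is probabilistic and supplies no efficient algorithms. One would like an analogue of the Varshamov--Tenengolts code \cite{VT65,Lev65}, which handles one deletion with optimal redundancy and is decoded in linear time. For two deletions, Guruswami and H\aa stad \cite{GH21} obtained linear-time decoding with list size $2$ and redundancy about $3\log n$. For general $k$, Brakensiek, Guruswami and Zbarsky \cite{BGZ18} obtained near-linear time with redundancy $O(k^2\log k\cdot\log n)$. Con and Li \cite{CL26} asked for explicit codes with constant list size and leading coefficient below $2k$, ideally $k$. The closest work to ours is that of Con, Gabrys, Singhvi and Yaakobi \cite{CGSY26}, which builds on \cite{GSY26}. For each fixed $t$ they achieve redundancy $k(1+1/t)\log n-\log t+O(1)$, even when insertions and substitutions are allowed. Their encoder and decoder take time $O(n^{3k(t+1)+2})$, so the exponent grows without bound as the leading coefficient approaches $k$.

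\paragraph{Our results.} We reach the leading coefficient $k$ in near-linear time. We call a code \emph{explicit} if its algorithms are deterministic and need no advice or preprocessing beyond the stated running time. A decoder with list size $t$ returns at most $t$ messages, among them every message whose codeword contains the received word.

\begin{theorem}\label{thm:main}
There is $C=C(k)$ such that for all $2^{C(\log\log n)^2}\le t\le n^k$ there is an explicit $t$-list decodable $k$-deletion code with $n$ message bits and redundancy at most
\[
k\log n-\log t+O\Big(\log^2\frac{2k\log n}{\log t}\Big).
\]
Encoding takes time $\tO(n)$. Decoding takes time $\tO(n+t)$, where a list entry may be reported as at most $k$ insertions into a substring of the received word.
\end{theorem}

Taking $t=2^{C'(\log\log n)^2}$ with $C'$ large, or $t\ge n^\eps$, gives the following.

\begin{corollary}\label{cor:main}
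The codes of Theorem~\ref{thm:main} achieve redundancy at most $k\log n$ with list size $2^{O((\log\log n)^2)}$ and encoding and decoding time $\tO(n)$. For fixed $\eps>0$ and $n^\eps\le t\le n^k$, they meet the Levenshtein bound up to an additive $O_\eps(1)$.
\end{corollary}

If the encoder is given polynomial time, we can match the upper bound in \eqref{eq:known} up to $O(\log\log n)$ for every list size and still decode quickly.

\begin{theorem}\label{thm:all}
For all $1\le t\le n^k$ there is an explicit $t$-list decodable $k$-deletion code with $n$ message bits and redundancy at most
\[
k\Big(1+\frac1t\Big)\log n-\log t+O(\log\log n),
\]
with encoding time $n^{k+1+o(1)}$ and decoding time $t\,n^{1+o(1)}$.
\end{theorem}

For $t=1$ this is unique decoding in almost linear time with redundancy $2k\log n+O(\log\log n)$. Constant list size is also compatible with fast encoding, at the price of a larger constant.

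\begin{theorem}\label{thm:const}
For every fixed $\eps>0$ there is an explicit $O_\eps(1)$-list decodable $k$-deletion code with $n$ message bits, redundancy at most $(k+\eps)\log n$, and encoding and decoding time $O(n^{1+\eps})$.
\end{theorem}

An \emph{oblivious} deletion code \cite{CL26} has a randomized encoder. For each message and each set of at most $k$ deleted positions, chosen independently of the encoder's coins, its decoder must return the message with probability at least $1-\eta$. Con and Li showed that the leading coefficient of the redundancy is at least $k$. The explicit codes of \cite{CGSY26} have coefficient $k+\delta$ and running time $n^{O(k^2/\delta)}$. We attain the lower bound.

\begin{corollary}\label{cor:obl}
Fix $0<\eta<1/2$. There are deterministically constructed codes for $k$ oblivious deletions, with error probability at most $\eta$, that have
\begin{enumerate}
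\item redundancy $k\log n+O(\log\log n)$ and polynomial-time encoding and decoding, or
\item redundancy $k\log n+O((\log\log n)^2)$ and encoding and decoding time $n^{1+o(1)}$.
\end{enumerate}
\end{corollary}

These results are algorithmic and concern deletions only. They do not improve the existential bound in \eqref{eq:known}, and they leave open whether a constant list size permits redundancy $k\log n+O(1)$.

All of them rest on a sketch that locates the deletions in almost every word. Describing $k$ positions to accuracy $w$ takes $k\log(n/w)+O(1)$ bits, and the sketch is no longer than that.

\begin{definition}
The \emph{$w$-address} of positions $0\le z_1<\dots<z_h<n$ is $(\lfloor z_1/w\rfloor,\dots,\lfloor z_h/w\rfloor)$.
\end{definition}

\begin{theorem}\label{thm:locate}
Let $p$ be the least prime greater than $k$, let $w$ be a power of $p$ with $\log^5n\le w\le n$, and put $\lambda=2\log n/\log w$. There are a set $\cG$ containing all but a $1/n$ fraction of $\bits^n$, a map $S:\bits^n\to\bits^b$ with $b=k\log(n/w)+O(1)$, and a number $\Lambda=2^{O(\log^2\lambda)}$ with the following properties.
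\begin{enumerate}
\item Membership in $\cG$ and the map $S$ are computable in time $\tO(n)$.
\item Given $0\le h\le k$, $y\in\bits^{n-h}$ and $\sigma\in\bits^b$, one can compute in time $\tO(n)$ a list of at most $\Lambda$ tuples. Whenever $y$ is obtained by deleting $h$ positions from some $x\in\cG$ with $S(x)=\sigma$, the $w$-address of those positions is on the list.
\end{enumerate}
\end{theorem}

To build $S$, we cut $x$ into windows and record, modulo $p$, where the first long run of ones begins in each window. Displacing a window by $s$ places usually changes this number by exactly $s$. The deletions therefore produce a staircase, with arbitrary errors at its $k$ steps. We show that $k$ power sums leave only boundedly many positions for the steps, whatever those errors are. This is half the number of checks that Reed--Solomon decoding needs for $k$ errors. The argument fails at windows whose edge is crossed by a run, and at a fine scale there are many of these. We therefore descend through a sequence of scales, so that only a few such windows have unknown displacement at any stage.

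Several ingredients have antecedents. Marker patterns are used in \cite{BGZ18}, and descent through scales is standard in document exchange \cite{IMS05}. Hashes that track shifts are studied in \cite{BDG22}. Recovering a set from power sums goes back to Bose and Chowla \cite{BC62}, and Lemma~\ref{lem:bezout} is in the spirit of the lemma behind norm graphs \cite{KRS96}. Theorem~\ref{thm:all} uses message bits as a seed and compresses the seed when it fails. We claim no novelty for that device: compare Moser's entropy compression \cite{Mos09} and the seed recycling of \cite{BWHV26}.

\section{Preliminaries}
Positions are numbered from $0$, and $x[i,j)$ is the substring on positions $i,\dots,j-1$. We write $y\prec x$ if $y$ is a subsequence of $x$. Running times refer to a random-access machine.

\begin{remark}\label{rem:segment}
If $c'$ is obtained from $c$ by $k$ deletions, then $c'[i,j-k)\prec c[i,j)$. Thus the receiver can extract from any prescribed segment of a codeword a subsequence that is exactly $k$ bits shorter. If the first $k+1$ bits of $c$ are equal, the first bit of $c'$ reveals their value.
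\end{remark}

We use the following results as black boxes.

\begin{fact}[\cite{BGZ18}]\label{fact:bgz}
There is $K=K(k)$ such that, for all large $m$, there is an encoding $\BGZ$ of $m$ bits into a fixed length of at most $m+K\log m$ bits that corrects $k$ deletions. Encoding and decoding are deterministic and take time $O(m\log^4m)$.
\end{fact}

\begin{definition}
A map on $\bits^m$ is \emph{separating} if it takes different values on any two distinct words that have a common subsequence of length $m-k$.
\end{definition}

\begin{fact}\label{fact:sep}
There are deterministically computable separating maps $\psi$ and $\chi$ on $\bits^m$ such that
\begin{enumerate}
\item $\psi$ has $O(\log^2m)$ output bits and takes time $m\log^{O(1)}m$ \cite{Bel15};
\item $\chi$ has $O(\log m)$ output bits and takes time $m^{O(1)}$ \cite{SGB20}.
\end{enumerate}
\end{fact}

Here $\psi$ is the message in Belazzougui's document exchange protocol for edit distance $2k$, and $\chi$ is the parity part of the systematic code of Sima, Gabrys and Bruck.

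\begin{fact}[{\cite[Theorem 1.7]{CL26}, in the form of \cite[Theorem 1.6]{CGSY26}}]\label{fact:obl}
Fix $\eta>0$. A $t$-list decodable $k$-deletion code with redundancy $\rho$, encoding time $T_E$ and decoding time $T_D$ yields an oblivious code with error at most $\eta$ and redundancy $\rho+O(\log t+\log\log n)$. The conversion is deterministic and takes time $\tO(t)$. The new code is encoded in time $T_E+\tO(n)$ and decoded in time $T_D+tT_E+\tO(tn)$.
\end{fact}

\begin{fact}[{see \cite[Chapter IX, \S3]{Lang}}]\label{fact:res}
Let $F_1,\dots,F_h$ be forms of degrees $1,\dots,h$ in $h$ variables over a field. Their resultant is an integer polynomial in their coefficients, of degree $h!/j$ in the coefficients of $F_j$. It vanishes exactly when the forms have a nonzero common zero over the algebraic closure.
\end{fact}

\section{Proof of Theorem~\ref{thm:locate}}
We start with the algebraic statement that controls the errors at the steps of the staircase.

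\begin{lemma}\label{lem:bezout}
Let $1\le h\le k<p$, and let $\gamma\in\overline{\F}_p$ have degree greater than $k\cdot k!$ over $\F_p$. For all $c_1,\dots,c_h\in\F_p$ and $d_1,\dots,d_h\in\overline{\F}_p$, the system
\begin{equation}\label{eq:system}
\sum_{u=1}^h\big(\gamma^j+c_u(1-\gamma^j)\big)X_u^j=d_j\qquad(1\le j\le h)
\end{equation}
has at most $h!$ solutions.
\end{lemma}

\begin{proof}
Replace $\gamma$ by an indeterminate $Z$, and let $R(Z)\in\F_p[Z]$ be the resultant of the $h$ forms on the left. The coefficients of the $j$th form have degree at most $j$ in $Z$, so $\deg R\le\sum_j j\cdot h!/j\le k\cdot k!$.

At $Z=1$ the forms are the first $h$ power sums. If these vanish, then Newton's identities and $p>h$ show that all elementary symmetric functions vanish, so every $X_u$ is zero. Hence $R(1)\ne0$. In particular $R$ is a nonzero polynomial, and the assumption on $\gamma$ gives $R(\gamma)\ne0$.

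The homogenization of \eqref{eq:system} therefore has no solution on the hyperplane at infinity. A projective variety that misses a hyperplane is finite, and B\'ezout's theorem bounds its number of points by $1\cdot2\cdots h$.
\end{proof}

Next we fix the scales. Let $w_0$ be the least power of $p$ greater than $n$. As long as $w_{i-1}>w$, set
\[
w_i=\max\Big\{w,\ w_{i-1}\,p^{-\lceil(\log_pw_{i-1})/(20k)\rceil}\Big\},\qquad q_i=\frac{w_{i-1}}{w_i}.
\]
The sequence ends with $w_r=w$. Every step but the last multiplies $\log w_i$ by at most $1-1/(20k)$. Also $q_i\le p\,(q_iw_i)^{1/(20k)}$. For large $n$ these observations give
\begin{equation}\label{eq:scales}
r=O(\log\lambda),\qquad q_i\le w_i^{1/(10k)}\le n^{1/(10k)}\quad(1\le i\le r).
\end{equation}
\emph{Window $a$ of level $i$} is the interval $[aw_i,(a+1)w_i)$, for $0\le a<M_i:=\lceil n/w_i\rceil$. A window of level $i-1$ contains at most $q_i$ windows of level $i$. When an interval extends beyond a word, we read the missing bits as zeros. For $1\le i\le r$ put
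\[
\ell_i=\Big\lfloor\frac12\log w_i\Big\rfloor,\qquad f_i=\Big\lceil\frac{A\log n}{\log w_i}\Big\rceil,\qquad\text{where }A=3(K+6).
\]
The \emph{marker} of level $i$ is the word $1^{\ell_i}$. Window $a$ is \emph{exposed} in $x$ if an occurrence of the marker in $x$ starts in $[aw_i-k,aw_i+k)$.

\begin{definition}
A word $x\in\bits^n$ is \emph{good} if, for every $1\le i\le r$,
\begin{enumerate}
\item[(a)] every substring of $x$ of length $\lfloor w_i/2\rfloor$ contains the marker of level $i$, and
\item[(b)] every window of level $i-1$ contains fewer than $f_i$ exposed windows of level $i$.
\end{enumerate}
We let $\cG$ be the set of good words.
\end{definition}

\begin{lemma}\label{lem:compress}
Goodness can be tested in time $\tO(n)$. There is an injection from $\bits^n\setminus\cG$ to the words of length $n-\lceil(K+2)\log n\rceil$ that can be computed and inverted in time $\tO(n)$.
\end{lemma}

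\begin{proof}
One scan per level tests goodness and finds a violation if there is one. We describe a word that is not good as follows. A fixed-length header of at most $3\log n$ bits gives the level $i$, the violated condition, and the location of the offending substring or window.

Suppose (a) fails. Let $B=\lceil A2^{\ell_i}\log n\rceil$. Since $w_i\ge\log^5n$, we have $B\ell_i=O(\sqrt{w_i}\log^2n)\le\lfloor w_i/2\rfloor$. Cut the first $B\ell_i$ bits of the offending substring into $B$ blocks of length $\ell_i$. None is the marker, so they are the digits, in base $2^{\ell_i}-1$, of an integer smaller than
\[
(2^{\ell_i}-1)^B\le2^{B\ell_i}\exp(-B2^{-\ell_i})\le2^{B\ell_i}n^{-A}.
\]
Replacing the blocks by this integer in binary saves $\lfloor A\log n\rfloor$ bits. The integer has $\tO(\sqrt n)$ bits, so schoolbook conversion in either direction takes time $\tO(n)$.

Suppose (b) fails. Choose $f_i$ exposed windows inside the offending window, and one witnessing occurrence of the marker for each. These occurrences are disjoint because $2k+\ell_i\le w_i$. Remove them, and record the position of each with $\lceil\log(2kq_i)\rceil$ bits. By \eqref{eq:scales}, each removal saves
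$\ell_i-\lceil\log(2kq_i)\rceil\ge\frac13\log w_i$ bits. The total saving is at least $\frac A3\log n$.

In both cases the net saving is at least $(K+3)\log n$, and we pad to the required length. The header determines how to parse the description and restore the word.
\end{proof}

We now define the sketch. Let $\phi_i(z)\in\F_p$ be the starting position, modulo $p$, of the first occurrence of $1^{\ell_i}$ in the word $z$, or $0$ if there is none. Let $\gamma_i$ generate the multiplicative group of $\F_{q_i}$. By \eqref{eq:scales}, the field and a generator can be found by exhaustive search in time $O(n)$. Set
\[
S_{i,j}(x)=\sum_{a=0}^{M_i-1}\phi_i\big(x[aw_i,(a+1)w_i)\big)\,\gamma_i^{aj}\ \in\F_{q_i}\qquad(1\le i\le r,\ 1\le j\le k).
\]
The tuple of all $S_{i,j}(x)$ lies in a set of size $\prod_iq_i^k=(w_0/w)^k$. We let $S(x)$ be its index in this set, written with $b=\lceil k\log(w_0/w)\rceil$ bits. It is computable in time $\tO(n)$.

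For the next two lemmas, fix $1\le h\le k$, a word $y\in\bits^{n-h}$, a sketch value $\sigma=(\sigma_{i,j})$, and a level $i\ge1$. Write $v=w_i$ and drop the subscript $i$ from $q,f,M,\gamma,\phi$. Define
\[
G_{a,s}=\phi\big(y[av-s,(a+1)v-s)\big)\qquad(0\le a<M,\ 0\le s\le k).
\]
Call window $a$ \emph{stable} if $G_{a,s}=G_{a,0}+s$ in $\F_p$ for all $0\le s\le k$.

\begin{lemma}\label{lem:stable}
If $y$ is a subsequence of a good word, then every window of level $i-1$ contains fewer than $f+2k+3$ unstable windows of level $i$.
\end{lemma}

\begin{proof}
Fix a good word $x^*$ and $h$ positions whose deletion gives $y$. Let $I_a=[av-k,(a+1)v+k)$. At most three of these intervals are not contained in $[0,n)$, and each deleted position lies in at most two of them. By (b), it suffices to prove that $a$ is stable when $I_a\subseteq[0,n)$, no deleted position lies in $I_a$, and $a$ is not exposed in $x^*$.

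Let $s^*\le k$ be the number of deleted positions before $I_a$. Then $y_j=x^*_{j+s^*}$ for all $av-k\le j<(a+1)v$. Since $a$ is not exposed, no marker in $y$ starts in $[av-k,av)$. By (a), some marker lies inside $y[av,av+\lfloor v/2\rfloor)$. Let $z$ be the position in $y$ at which the first such marker starts. For every $0\le s\le k$, this is also the first marker in $y[av-s,(a+1)v-s)$. Hence $G_{a,s}=z-av+s$.
\end{proof}

An \emph{address of level $i$} is a nondecreasing tuple $\ba=(a_1,\dots,a_h)$ of window indices of level $i$. Its \emph{parent} is the address $(\lfloor a_1/q\rfloor,\dots,\lfloor a_h/q\rfloor)$ of level $i-1$, and $\ba$ is a \emph{child} of its parent. Put $s_\ba(a)=|\{u:a_u<a\}|$. We call $\ba$ \emph{consistent} if there are $c_1,\dots,c_h\in\F_p$ such that
\begin{equation}\label{eq:consistent}
\sigma_{i,j}=\sum_{a=0}^{M-1}G_{a,s_\ba(a)}\gamma^{aj}+\sum_{u=1}^hc_u\gamma^{a_uj}\qquad(1\le j\le h).
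\end{equation}

\begin{lemma}\label{lem:children}
\begin{enumerate}
\item If $S(x)=\sigma$ and deleting $h$ positions of $x$ gives $y$, then the $v$-address of these positions is consistent.
\item If $y$ is a subsequence of a good word, then every address of level $i-1$ has at most
\[
\Delta_i:=\max\big\{p^{k^2\cdot k!},\ k!\,(2p)^k(f+2k+3)^k\big\}
\]
consistent children.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, let $\ba$ be the $v$-address. If $a\notin\{a_1,\dots,a_h\}$, then window $a$ contains no deleted position and exactly $s=s_\ba(a)$ deleted positions precede it. Thus $x[av,(a+1)v)=y[av-s,(a+1)v-s)$, and this window has coefficient $G_{a,s}$ in $S_{i,j}(x)$. The coefficient of each remaining window differs from $G_{a,s_\ba(a)}$ by an element of $\F_p$ that does not depend on $j$. This gives \eqref{eq:consistent}.

For the second part, fix a parent $(a'_1,\dots,a'_h)$. It has at most $q^k$ children, so we may assume $q>p^{k\cdot k!}$. Then $\gamma$ has degree greater than $k\cdot k!$ over $\F_p$.

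Every child satisfies $a'_uq\le a_u<(a'_u+1)q$. Let $\nu_u$ be the number of unstable windows $a$ with $a'_uq\le a\le a_u$, and divide the children into classes according to $(\nu_1,\dots,\nu_h)$. By Lemma~\ref{lem:stable} there are at most $(f+2k+3)^k$ classes.

For an unstable window $a$, the class determines whether $a_u<a$. If $a$ lies outside $[a'_uq,(a'_u+1)q)$, this is decided by the parent. Otherwise $a_u<a$ exactly when the rank of $a$ among the unstable windows in that range exceeds $\nu_u$. Hence $s_\ba(a)$ is constant on each class for every unstable $a$. For stable $a$ we have $G_{a,s_\ba(a)}-s_\ba(a)=G_{a,0}$. It follows that
\[
E_j=\sum_{a=0}^{M-1}\big(G_{a,s_\ba(a)}-s_\ba(a)\big)\gamma^{aj}
\]
depends only on the class. Moreover,
\[
(1-\gamma^j)\sum_{a=0}^{M-1}s_\ba(a)\gamma^{aj}
=(1-\gamma^j)\sum_{u=1}^h\ \sum_{a=a_u+1}^{M-1}\gamma^{aj}
=\sum_{u=1}^h\gamma^{(a_u+1)j}-h\gamma^{Mj}.
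\]
Multiply \eqref{eq:consistent} by $1-\gamma^j$ and put $X_u=\gamma^{a_u}$. We obtain
\[
\sum_{u=1}^h\big(\gamma^j+c_u(1-\gamma^j)\big)X_u^j=(1-\gamma^j)(\sigma_{i,j}-E_j)+h\gamma^{Mj}\qquad(1\le j\le h).
\]
The right side is fixed within a class. By Lemma~\ref{lem:bezout}, each of the $p^h$ choices of $(c_u)$ leaves at most $h!$ tuples $(X_u)$. Finally, $X_u$ determines $a_u$ modulo $q-1$, which leaves at most two values in a range of $q$ consecutive integers. Multiplying these counts proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:locate}]
The size of $\cG$ and the first property follow from Lemma~\ref{lem:compress} and the definition of $S$. For the second property we may assume that $h\ge1$ and that $\sigma$ encodes a tuple $(\sigma_{i,j})$.

Start with the unique address $(0,\dots,0)$ of level $0$. For $i=1,\dots,r$, replace the current addresses by their consistent children. If some address has more than $\Delta_i$ consistent children, stop and return the empty list. This is correct because, by Lemma~\ref{lem:children}, $y$ then has no good supersequence. Otherwise return the addresses of level $r$. The $w_i$-addresses of a set of positions form a chain of children, so the same lemma shows that every required address survives. Since $f_i=O(\lambda)$, the number of addresses at any level is at most
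\[
\Lambda:=\prod_{i=1}^r\Delta_i\le\big(O(\lambda^k)\big)^{r}=2^{O(\log^2\lambda)}.
\]

In time $\tO(n)$ we compute all $G_{a,s}$ at all levels, together with the prefix sums of $G_{a,s}\gamma^{aj}$ over $a$ for each $s$ and $j$. As $s_\ba$ is constant on at most $h+1$ intervals, each consistency test then takes time $\log^{O(1)}n$. By \eqref{eq:scales} there are at most $r\Lambda n^{1/10}$ tests. Since $\lambda\le2\log n$, we have $\Lambda=n^{o(1)}$, so the total time is $\tO(n)$.
\end{proof}

\begin{remark}\label{rem:list}
Given a $w$-address, there are at most $(2w)^h$ ways to choose the deleted positions and their values. We thus obtain a list $\cL(y,\sigma)$ of at most $\Lambda(2w)^h$ supersequences of $y$ that includes every good $x\succ y$ with $S(x)=\sigma$. With entries written as insertions into $y$, it is computed in time $\tO(n+\Lambda(2w)^h)$.
\end{remark}

\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:all} and~\ref{thm:const}}
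Each of our codes has two modes. A codeword in \emph{ordinary mode} begins with $0^{k+1}$. \emph{Escape mode} is used for messages that have a description of length $n-\lceil(K+1)\log n\rceil$, after padding if necessary. The codeword is then $1^{k+1}$ followed by the $\BGZ$ encoding of the description. This takes at most $n$ bits, and we pad it to the block length. By Remark~\ref{rem:segment}, the receiver learns the mode, and in escape mode recovers the description exactly. Messages that are not good have such descriptions by Lemma~\ref{lem:compress}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\theta=2k\log n/\log t\ge2$. For any admissible $w\ge t^{1/(2k)}$ we have $\lambda\le2\theta$. Hence there is $C_1=C_1(k)$ such that, for all such $w$,
\[
(k+1)^22^k\Lambda\le\Lambda^*:=2^{C_1\log^2\theta}.
\]
Since $\log\theta=O(\log\log n)$, taking $C$ large ensures $\Lambda^*\le t^{1/3}$. Let $w$ be the largest power of $p$ with $w^k\le t/\Lambda^*$. Then $\log^5n\le t^{1/(2k)}\le w\le n$, so Theorem~\ref{thm:locate} applies.

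Encode a good message $x$ as $0^{k+1}\,x\,S(x)$, and use escape mode for the other messages. This takes time $\tO(n)$, and the redundancy is
\[
k+1+b=k\log(n/w)+O(1)\le k\log n-\log t+\log\Lambda^*+O(1).
\]

In ordinary mode, the decoder tries each of the at most $(k+1)^2$ ways to divide the $k$ deletions among the three parts of the codeword. Suppose $h$ of them fall in $x$ and $h'$ in $S(x)$. This choice determines the received part $y$ of $x$, and leaves at most $(2b)^{h'}\le(2w)^{h'}$ possible sketches $\sigma$. The decoder outputs $\cL(y,\sigma)$ for each of them. Every message consistent with the received word is listed, and the total number of entries is at most
\[
(k+1)^2\Lambda(2w)^k\le\Lambda^*w^k\le t.
\]
Since $b=O(\log n)$, only $\log^{O(1)}n$ lists are computed, in total time $\tO(n+t)$.
\end{proof}

To shorten the lists we add a hash seeded by a few message bits. Simply appending this hash would waste about $\log\Lambda$ bits. To avoid the waste, we mask $S(x)$ by a function of a second, short hash that the decoder can guess.

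\begin{proof}[Proof of Theorem~\ref{thm:all}]
Assume first that $t\le t_0:=\lceil\log n\rceil$.

\emph{Parameters.} Put
\[
D=\lceil\log^3n\rceil,\qquad J=\lceil(K+2)\log n\rceil,\qquad \kappa=k(\lceil\log n\rceil+1).
\]
Any $k$ deletions or $k$ insertions can be specified by $\kappa$ bits. Identify $\bits^D$ with $\F_{2^D}$, which can be constructed deterministically in time $D^{O(1)}$ \cite{Sho90}. Split the message into a \emph{seed} of $2J(t+1)D$ bits and a word $x$ of length $n'=n-2J(t+1)D$. Read the seed as $J$ pairs $(P,Q)$ of polynomials of degree at most $t$ over $\F_{2^D}$.

Apply Theorem~\ref{thm:locate} at length $n'$, with $w$ the least power of $p$ that is at least $\log^5n$. Then $\kappa-O(\log\log n)\le b\le\kappa$. For $|y|=n'-k$, write out the words of $\cL(y,\sigma)$, remove duplicates and words whose sketch is not $\sigma$, and sort the rest. We keep the name $\cL(y,\sigma)$ for the result. It has at most $L=2^{O((\log\log n)^2)}$ entries, takes time $n^{1+o(1)}$ to compute, and does not depend on the seed. Set
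\[
e=\lceil\log L\rceil+\lceil\log t\rceil,\qquad \beta=\Big\lceil\frac{\kappa+1}{t}\Big\rceil+\kappa-b+1.
\]

\emph{Tags.} Regard the values of the separating map $\psi$, and also $e$-bit strings, as elements of $\F_{2^D}$. Fix a pair $(P,Q)$. For $z\in\bits^{n'}$, let $\alpha(z)$ be the first $e$ bits of $P(\psi(z))$, and let $g(z)$ be the next $\beta$ bits. For an $e$-bit string $\alpha$, let $H(\alpha)$ be the first $b$ bits of $Q(\alpha)$. The \emph{tag} of $z$ is
\[
T(z)=\big(S(z)\oplus H(\alpha(z)),\ g(z)\big).
\]
It has $b+\beta=k(1+1/t)\log n+O(1)$ bits. For a tag value $\tau=(\tau_1,\tau_2)$ let
\[
\cM(y,\tau)=\{z:\ T(z)=\tau\text{ and }z\in\cL(y,S(z))\}.
\]
This set contains every good $z\succ y$ with tag $\tau$. We compute it in time $n^{1+o(1)}$ by examining the lists $\cL(y,\tau_1\oplus H(\alpha))$ for all $2^e=n^{o(1)}$ strings $\alpha$.

For good $x$, say that $(P,Q)$ \emph{fails} if $|\cM(y,T(x))|>t$ for some $y\prec x$ of length $n'-k$. The encoder tests all $J$ pairs in time $n^{k+1+o(1)}$.

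\emph{Ordinary mode.} Suppose $x$ is good and some pair does not fail. Let $j$ be the index of the first such pair, and use it to define $T$. The codeword is
\[
0^{k+1}\ x\ \BGZ(\text{seed},\,j,\,T(x)).
\]
The input to $\BGZ$ has length $\log^{O(1)}n$, and the seed consists of message bits. The redundancy is therefore $b+\beta+O(\log\log n)$. By Remark~\ref{rem:segment}, the decoder recovers the seed, $j$, the tag $\tau$, and a word $y\prec x$ of length $n'-k$. It outputs the members of $\cM(y,\tau)$, each joined to the seed. These include the message, and there are at most $t$ of them.

\emph{Escape mode.} If $x$ is not good, Lemma~\ref{lem:compress} shortens it by at least $(K+2)\log n'$ bits. Otherwise all $J$ pairs fail. We claim that, given $x$, a failing pair can be described with at least one bit fewer than its length, and recovered in time $n^{1+o(1)}$. The message can then be shortened by $J$ bits. After spending one bit to distinguish the two cases, we have a description short enough for escape mode.

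To prove the claim, choose $y$ and distinct words $x_0=x,x_1,\dots,x_t$ in $\cM(y,T(x))$. Call an index $m\ge1$ \emph{new} if $\alpha(x_m)$ differs from $\alpha(x_0),\dots,\alpha(x_{m-1})$, and \emph{repeated} otherwise. Record the following.
\begin{enumerate}
\item The deletions that turn $x$ into $y$, using $\kappa$ bits.
\item For each $m\ge1$, one bit saying whether it is new. If it is, record the insertions that turn $y$ into $x_m$, using $\kappa$ bits. If not, then $\alpha(x_m)=\alpha(x_{m'})$ for some $m'<m$. Equality of the tags gives $S(x_m)=S(x_{m'})$. Record $m'$ and the index of $x_m$ in $\cL(y,S(x_{m'}))$, using $e$ bits. These data determine $x_1,\dots,x_t$ without reference to $P$ or $Q$.
\item The values of $P$ at $\psi(x_0),\dots,\psi(x_t)$. These $t+1$ points are distinct because $\psi$ is separating, so the values determine $P$. For each $m\ge1$ omit the $\beta$ bits $g(x_m)$, which equal $g(x_0)$. For each repeated $m$ omit also the $e$ bits $\alpha(x_m)$.
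\item The values of $Q$ at the distinct strings among the $\alpha(x_m)$, and at the lexicographically first further points needed to reach $t+1$ points. For each new $m$ omit the $b$ bits
\[
H(\alpha(x_m))=H(\alpha(x_0))\oplus S(x_0)\oplus S(x_m).
\]
\end{enumerate}
The record can be parsed from left to right, and interpolation recovers $P$ and then $Q$ within the stated time. A new index saves $\beta+b-\kappa-1$ bits and a repeated index saves $\beta-1$ bits. Both savings are at least $(\kappa+1)/t$. After paying $\kappa$ bits for $y$, we have saved at least one bit, as claimed.

This proves the theorem for $t\le t_0$, where the term $\log t$ is absorbed in $O(\log\log n)$.

\emph{Larger lists.} For $t>t_0$, use the code for $t_0$ but omit $d=\min\{b,\lfloor\log(t/t_0)\rfloor\}$ bits of the tag before applying $\BGZ$. The decoder tries all $2^d$ completions $\tau$ and discards those with $|\cM(y,\tau)|>t_0$. The true completion is never discarded, and at most $2^dt_0\le t$ messages remain. Decoding takes time $t\,n^{1+o(1)}$. Since $t\le n^k$, we have $d\ge\log t-O(\log\log n)$, which gives the stated redundancy.
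\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Let $\delta>0$ be a small constant and let $w$ be the least power of $p$ that is at least $n^\delta$. Then $\Lambda=O_\delta(1)$. Regard the separating map $\chi$ on $\bits^w$ as taking values in a prime field of size $w^{O(1)}$ and characteristic greater than $k$. Put $x^{(a)}=x[aw,(a+1)w)$ and
\[
\pi_j(x)=\sum_{0\le a<\lceil n/w\rceil}\chi(x^{(a)})^j\qquad(1\le j\le k).
\]
Encode a good message $x$ as $0^{k+1}\,x\,\BGZ(S(x),\pi_1(x),\dots,\pi_k(x))$, and use escape mode otherwise. The redundancy is at most $k\log n+O(\log w+\log\log n)$.

In ordinary mode, the decoder recovers $S(x)$, the sums $\pi_j(x)$, and a word $y\prec x$ of length $n-k$. It tries each of the at most $\Lambda$ addresses supplied by Theorem~\ref{thm:locate}.

Consider the true address, and suppose it names $m\le k$ distinct windows. The contents of all other windows can be read from $y$. Subtracting their contributions from $\pi_1(x),\dots,\pi_m(x)$ gives the first $m$ power sums of the $m$ missing values of $\chi$. Newton's identities determine these values as a multiset, and the decoder tries the at most $k!$ ways to assign them to the windows. For each of the $m$ windows, $y$ and the address supply a subsequence of length at least $w-k$. Since $\chi$ is separating, at most one supersequence of length $w$ has the assigned value, and exhaustive search finds it.

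The resulting list contains $x$ and has size at most $k!\,\Lambda$. Encoding and decoding take time $\tO(n)\,w^{O(1)}$. The constant in this exponent and the constant in the redundancy do not depend on $\delta$, so a sufficiently small $\delta$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:obl}]
For the first statement, apply Fact~\ref{fact:obl} to Theorem~\ref{thm:all} with $t=\lceil\log n\rceil$. For the second, apply it to the code of Corollary~\ref{cor:main} with list size $2^{O((\log\log n)^2)}$, whose lists can be written out in full in time $n^{1+o(1)}$.
\end{proof}

\end{document}
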